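\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Network Sketching Revisited: Bounding the Error with One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network sketching compresses a real-valued filter into a short combination of sign vectors. Its main guarantee, due to Guo, Yao, Zhao and Chen, is an error bound that records the benefit of refitting the scale factors at every step. The original proof first solves for the next residue, and so does the shorter argument available from the theory of orthogonal matching pursuit. We show that this calculation can be skipped. One application of the Cauchy--Schwarz inequality gives the full bound, with its data-dependent factors. It requires no matrix inverse, no update formula and no prior check of linear independence. The same argument covers the unrefined algorithm, and one further observation doubles the guaranteed decrease at every step after the first.
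\end{abstract}

\section{Introduction}\label{sec:int}

Binary weights make a neural network cheaper to store and to evaluate. Since one sign per weight is often too coarse, a common compromise is to represent each filter by a few sign vectors with real scale factors.

Guo et al.~\cite{Guo2017} construct such representations greedily and call the technique network sketching. Their refined algorithm appends the sign pattern of the current residue to the basis and then refits all scale factors by least squares. Their main theorem~\cite[Theorem~2]{Guo2017} concerns a filter with $t$ entries. It bounds the relative squared error by a product with one factor $1-1/(t-\lambda)$ per step, where $\lambda$ is the squared length of the projection of the new sign vector onto the span of the old ones. The proof inverts a Gram matrix blockwise, derives a rank-one recursion for the residue, and invokes a trace inequality.

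In this paper, we prove that theorem without computing any residue. Let $r$ and $r'$ be consecutive residues, $b$ the new sign vector, and $p$ its projection. The argument is the chain
\begin{equation*}
\begin{split}
\|r\|^2&\le\langle b-p,\;r-r'\rangle^2\\
&\le(t-\lambda)\bigl(\|r\|^2-\|r'\|^2\bigr),
\end{split}
\end{equation*}
which rearranges to the required factor. It uses only orthogonality, the Cauchy--Schwarz inequality, and the fact that the $\ell_1$ norm dominates the $\ell_2$ norm.

Section~\ref{sec:rel} reviews earlier arguments and identifies what we borrow from them. Section~\ref{sec:bou} gives the proof and compares it with the shortest alternative we know. Section~\ref{sec:ext} draws two further consequences, Section~\ref{sec:exa} examines the statement on exact examples, and Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:rel}

Rastegari et al.~\cite{Rastegari2016} give the best approximation of a filter by one scaled sign vector. Guo et al.~\cite{Guo2017} iterate this step and add the refinement. Later, Xu et al.~\cite{Xu2018} alternate between signs and scales, and Qu et al.~\cite{Qu2020} use sketching to initialize a loss-aware quantizer. These two works develop the method, whereas our subject is its original guarantee.

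The closest mathematics comes from sparse approximation. The two sketching algorithms are matching pursuit~\cite{Mallat1993} and orthogonal matching pursuit (OMP)~\cite{Pati1993} over the dictionary of all sign vectors. The exact decrease of the error in one OMP step is classical~\cite{Pati1993,Rebollo2002}; see also~\cite{Foucart2013}, \cite[Section~II-C]{Soussen2013} and~\cite[Lemma~II.3]{Leibovitz2020}. Deriving that identity by a Gram--Schmidt step and specializing it to sign vectors is the simplest earlier route to the theorem that we know. We take it as our benchmark in Section~\ref{sec:geo}.

Each ingredient of our proof has been used before. The comparison of the $\ell_1$ and $\ell_2$ norms is in~\cite{Guo2017}. Replacing a dictionary vector by its component orthogonal to the old span is standard for OMP~\cite{Davenport2010,Soussen2013}. Cohen et al.~\cite[proof of Lemma~2.2]{Cohen2017} apply Pythagoras' theorem to consecutive residues and obtain the estimate that corresponds to $\lambda=0$. Our contribution is the arrangement: pairing $b-p$ with $r-r'$ retains $\lambda$ and makes the derivation of the exact identity unnecessary. No result from these papers is assumed below.

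\section{Bounding the Sketching Error}\label{sec:bou}

We flatten a filter into a vector $w\in\mathbb R^t$, $t\ge1$, and write $\|\cdot\|$ for the Euclidean norm. For $r\in\mathbb R^t$ with entries $r^{(l)}$, let $\sgn(r)\in\{+1,-1\}^t$ be its sign pattern. Zero entries may receive either sign. If $b=\sgn(r)$, then $\|b\|^2=t$ and
\begin{equation}\label{eq:sign}
\|r\|^2\le\Bigl(\sum\nolimits_l|r^{(l)}|\Bigr)^2=\langle b,r\rangle^2,
\end{equation}
because the cross terms of the square are nonnegative.

\subsection{Expanding a Filter}

Both algorithms of~\cite{Guo2017} start from $r_0=w$ and select $b_j=\sgn(r_j)$, where $r_j$ is the residue after $j$ steps. They differ in how they set the scale factors. The reconstruction error with $m$ sign vectors is $e^2=\|r_m\|^2$.

\subsubsection{Direct Expansion}

Algorithm~\ref{alg:1} fits the newest scale factor and leaves the others alone. Its analysis is not needed for the main theorem, but it shows the pattern of the proof.

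\begin{algorithm}[t]
\caption{Direct sketching~\cite{Guo2017}}\label{alg:1}
\begin{algorithmic}
\STATE {\bfseries Input:} $w\in\mathbb R^t$ and $m\ge0$. Set $r_0=w$.
\FOR{$j=0,\dots,m-1$}
\STATE Set $b_j=\sgn(r_j)$ and $a_j=\langle b_j,r_j\rangle/t$.
\STATE Set $r_{j+1}=r_j-a_jb_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{Guo2017}}]\label{theo:1}
After $m\ge0$ steps of Algorithm~\ref{alg:1},
\begin{equation}
e^2\le\|w\|^2(1-1/t)^m.
\end{equation}
\end{theorem}

\begin{proof}
The residue $r_{j+1}$ is orthogonal to $b_j$, and hence to $r_j-r_{j+1}$. By~\eqref{eq:sign}, Cauchy--Schwarz and Pythagoras,
\begin{equation*}
\begin{split}
\|r_j\|^2\le\langle b_j,r_j\rangle^2&=\langle b_j,\;r_j-r_{j+1}\rangle^2\\
&\le t\bigl(\|r_j\|^2-\|r_{j+1}\|^2\bigr).
\end{split}
\end{equation*}
Thus $\|r_{j+1}\|^2\le(1-1/t)\|r_j\|^2$, and we iterate.
\end{proof}

\subsubsection{Expansion with Refinement}

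\begin{algorithm}[t]
\caption{Refined sketching~\cite{Guo2017}}\label{alg:2}
\begin{algorithmic}
\STATE {\bfseries Input:} $w\in\mathbb R^t$ and $m\ge0$. Set $r_0=w$.
\FOR{$j=0,\dots,m-1$, halting if $r_j=0$,}
\STATE Set $b_j=\sgn(r_j)$.
\STATE Choose $a_0,\dots,a_j$ minimizing $\|w-\sum_{k\le j}a_kb_k\|$.
\STATE Set $r_{j+1}=w-\sum_{k\le j}a_kb_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} refits every scale factor. Let $\mathcal S_j=\spn(b_0,\dots,b_{j-1})$, with $\mathcal S_0=\{0\}$. A least-squares fit is an orthogonal projection, whether or not the spanning vectors are independent, so
\begin{equation}\label{eq:ls}
w-r_j\in\mathcal S_j\quad\text{and}\quad r_j\perp\mathcal S_j.
\end{equation}
Let $p_j$ be the orthogonal projection of $b_j$ onto $\mathcal S_j$, and put
\begin{equation}
\lambda_j=\|p_j\|^2\ge0.
\end{equation}
This is the quantity $\lambda$ from the proof in~\cite{Guo2017}, indexed here by the step at which $b_j$ enters. Section~\ref{sec:ind} explains the choice of index. If the algorithm halts at an exact fit, we set $r_j=0$ and $\lambda_j=0$ from then on.

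\begin{theorem}[{\cite[Theorem~2]{Guo2017}}]\label{theo:2}
After $m\ge0$ steps of Algorithm~\ref{alg:2},
\begin{equation}\label{eq:main}
e^2\le\|w\|^2\prod_{j=0}^{m-1}\Bigl(1-\frac1{t-\lambda_j}\Bigr).
\end{equation}
Moreover, every denominator is at least $1$.
\end{theorem}

\begin{proof}
Fix a step with $r_j\ne0$, and write $r,r',b,p$ for $r_j,r_{j+1},b_j,p_j$. By~\eqref{eq:ls}, the vectors $b$, $p$ and $r-r'$ lie in $\mathcal S_{j+1}$, while $r$ and $b-p$ are orthogonal to $\mathcal S_j$. Hence
\begin{equation}\label{eq:orth}
r'\perp b,\ p,\ r-r'\qquad\text{and}\qquad p\perp r,\ b-p.
\end{equation}
Using~\eqref{eq:sign}, \eqref{eq:orth}, Cauchy--Schwarz and Pythagoras in turn,
\begin{equation}\label{eq:chain}
\begin{split}
\|r\|^2\le\langle b,r\rangle^2&=\langle b-p,\;r-r'\rangle^2\\
&\le\|b-p\|^2\,\|r-r'\|^2\\
&=(t-\lambda_j)\bigl(\|r\|^2-\|r'\|^2\bigr).
\end{split}
\end{equation}
The last factor lies in $[0,\|r\|^2]$, so $t-\lambda_j\ge1$. Dividing by $t-\lambda_j$ gives
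\begin{equation}\label{eq:step}
\|r_{j+1}\|^2\le\Bigl(1-\frac1{t-\lambda_j}\Bigr)\|r_j\|^2.
\end{equation}
After halting, both conclusions are trivial. Iterating~\eqref{eq:step}, whose factors are nonnegative, yields~\eqref{eq:main}.
\end{proof}

Linear independence now comes as a by-product. Since $\|b_j-p_j\|^2=t-\lambda_j\ge1$, no selected vector lies in the span of its predecessors. The Gram matrices inverted in~\cite{Guo2017} are therefore nonsingular up to halting, which occurs within $t$ steps.

\subsection{Geometric Interpretation}\label{sec:geo}

The proof compares two right triangles. The first has hypotenuse $b$ and legs $p$ and $b-p$. The second has hypotenuse $r$ and legs $r'$ and $r-r'$. The inner product of the legs $b-p$ and $r-r'$ equals that of the hypotenuses, which is at least $\|r\|$. So if $b$ is close to the old span, the first of these legs is short and the correction $r-r'$ must be long.

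For comparison, the Gram--Schmidt route runs as follows. One first checks that $q=b-p$ is nonzero. One then splits $\mathcal S_{j+1}$ orthogonally as $\mathcal S_j\oplus\mathbb Rq$, splits the projection of $w$ accordingly, and solves for
\begin{equation}\label{eq:update}
r'=r-\frac{\langle q,w\rangle}{\|q\|^2}\,q.
\end{equation}
Taking norms, and using $\langle q,w\rangle=\langle q,r\rangle=\langle b,r\rangle$ and $\|q\|^2=t-\lambda_j$, one reaches the classical identity
\begin{equation}\label{eq:exact}
\|r\|^2-\|r'\|^2=\frac{\langle b,r\rangle^2}{t-\lambda_j}.
\end{equation}
Finally one applies~\eqref{eq:sign}. A variant treats the right side of~\eqref{eq:update} as a trial point for the least-squares problem. It still has to justify the division, choose the step length and evaluate the resulting norm.

In effect, this route establishes that the two legs are parallel and finds their ratio. That is the equality case of Cauchy--Schwarz, and the theorem needs only the inequality. Table~\ref{tab:1} lists what is saved. The saving is large relative to~\cite{Guo2017}. It is more modest relative to the Gram--Schmidt route, which is already short: the nondegeneracy check, the splitting and the update formula are replaced by a single inequality.

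\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & \cite{Guo2017} & G--S & Here\\
\hline\hline
Block matrix inverse & yes & no & no\\
Trace inequality & yes & no & no\\
$b_j\notin\mathcal S_j$ needed in advance & yes & yes & no\\
Formula for the next residue & yes & yes & no\\
Cauchy--Schwarz & no & no & yes\\
\hline
\end{tabular}
\caption{Ingredients of the original proof, the Gram--Schmidt route (G--S) and the present proof. All three also use~\eqref{eq:sign} and basic properties of orthogonal projections.}\label{tab:1}
\end{table}

\section{Extending the Argument}\label{sec:ext}

Theorem~\ref{theo:2} is now fully proved. Its proof uses the sign rule only through~\eqref{eq:sign} and the fitting rule only through~\eqref{eq:orth}, so the two inputs can be varied separately.

\subsection{Doubling the Decrease}

Inequality~\eqref{eq:sign} is tight only for vectors with at most one nonzero entry. After the first step, a nonzero residue cannot have this form, because it is orthogonal to a sign vector.

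\begin{theorem}\label{theo:3}
Let $t\ge2$. After $m\ge1$ steps of Algorithm~\ref{alg:2},
\begin{equation}
e^2\le\|w\|^2\Bigl(1-\frac1t\Bigr)\prod_{j=1}^{m-1}\Bigl(1-\frac2{t-\lambda_j}\Bigr),
\end{equation}
and all factors are nonnegative. The same holds for Algorithm~\ref{alg:1} with each $\lambda_j$ replaced by $0$.
\end{theorem}

\begin{proof}
Step $0$ is covered by Theorems~\ref{theo:1} and~\ref{theo:2}, since $\lambda_0=0$. Steps with zero residue are trivial. Let $j\ge1$, $r=r_j\ne0$ and $s=\sum_l|r^{(l)}|=\langle b_j,r\rangle$. As $r\perp b_{j-1}$, each entry of $r$ is a signed sum of the others, so $|r^{(l)}|\le s/2$. Therefore
\begin{equation}\label{eq:two}
2\|r\|^2\le s\sum\nolimits_l|r^{(l)}|=\langle b_j,r\rangle^2.
\end{equation}
Starting~\eqref{eq:chain} from~\eqref{eq:two} gives $t-\lambda_j\ge2$, and gives~\eqref{eq:step} with numerator $2$. The same substitution works in the proof of Theorem~\ref{theo:1}. Iteration finishes both cases.
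\end{proof}

\subsection{Refitting Part of the Scales}

Suppose that step $j$ refits only the scale factors indexed by a set $I_j\subseteq\{0,\dots,j\}$ containing $j$. Put $\mathcal T_j=\spn(b_i:i\in I_j)$ and $\mathcal T_{-1}=\{0\}$. Then
\begin{equation*}
r_j\perp\mathcal T_{j-1},\qquad r_{j+1}\perp\mathcal T_j,\qquad r_j-r_{j+1}\in\mathcal T_j.
\end{equation*}
If $p_j$ is the projection of $b_j$ onto $\mathcal T_{j-1}\cap\mathcal T_j$, all relations in~\eqref{eq:orth} hold, and $r_j\perp b_{j-1}$ for $j\ge1$. Theorems~\ref{theo:2} and~\ref{theo:3} thus carry over, with $\lambda_j=\|p_j\|^2$, to every such schedule.

\section{Worked Examples}\label{sec:exa}

\subsection{Indexing of the Factors}\label{sec:ind}

The statement of~\cite[Theorem~2]{Guo2017} asks only that $\lambda(j,t)\ge0$. Its proof defines $\lambda(j,t)$ by projecting $b_{j+1}$ onto $\spn(b_0,\dots,b_j)$, which is our $\lambda_{j+1}$, and attaches it to the step that adds $b_{j+1}$. That one-step estimate is exactly~\eqref{eq:step}.

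The shift has to be undone when the steps are multiplied. Otherwise the bound for $m$ vectors would involve a vector not yet selected, and it would be false. Take $w=(21,1,1,1)$ and $m=1$. Then $b_0=(1,1,1,1)$ and $r_1=(15,-5,-5,-5)$, so $\|w\|^2=444$ and $e^2=300$. The next vector would be $b_1=(1,-1,-1,-1)$, with $\lambda_1=1$. Using $\lambda_1$ would give the bound $444\cdot\frac23=296<300$, whereas~\eqref{eq:main} gives $333$.

Alternatively, one may keep the shifted index and let $m$ count the vectors after $b_0$. That version follows from~\eqref{eq:main} for $m+1$ vectors by discarding the factor $1-1/t$.

\subsection{Tightness of the Numerators}

For $w=(1,0,\dots,0)$, both algorithms give $\|r_1\|^2=1-1/t$. The numerator $1$ at step $0$ is therefore optimal.

For $t\ge2$ and $w=(3,1,2,\dots,2)$, both give $r_1=(1,-1,0,\dots,0)$, so $\langle b_1,r_1\rangle^2=4=2\|r_1\|^2$. By~\eqref{eq:exact}, Algorithm~\ref{alg:2} then has
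\begin{equation*}
\|r_2\|^2=\Bigl(1-\frac2{t-\lambda_1}\Bigr)\|r_1\|^2,
\end{equation*}
and Algorithm~\ref{alg:1} has $\|r_2\|^2=(1-2/t)\|r_1\|^2$. Hence no constant larger than $2$ works in the one-step estimate for all $j\ge1$. We do not claim that the full product is attained.

\section{Conclusions}\label{sec:con}

The error bound for refined network sketching follows from one inner product, taken between the new component of the sign vector and the change in the residue. This proves the theorem of Guo et al.\ with its explicit factors, without solving the least-squares problem. The same argument handles direct and partial refitting, and it allows the numerator $2$ after the first step. The exact worst-case error of the refined algorithm as a function of $m$ and $t$ is not determined here.

\end{document}
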